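# Complete Discovery and Identification in Linear Causal Models in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The LCDI algorithm of Zhang, Chen, and Pearl learns a partial causal graph and some of its coefficients from the covariance matrix of a linear model with latent confounders. Its guarantee is soundness. We give an algorithm that is both sound and complete. For every acyclic mixed graph with $n$ nodes and $m$ edges, and for almost all parameters, it lists all graphs that impose the same equality constraints as the true one. It then returns the tightest sound pattern and the exact set of possible values of every direct and total effect. It uses $O(n^2)+2^{O(m)}$ arithmetic operations and comparisons, and it assumes neither identifiability nor the absence of bows. On sparse graphs this is $2^{O(n)}$, whereas exhaustive search visits $2^{\Theta(n\log n)}$ graphs. The main ingredient is a proof that an algebraic equivalence class has at most $2^n6^m$ members. We also prove a matching $2^{\Omega(m)}$ lower bound on the total degree of the constraints that a complete constraint-based method must test.

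## Introduction

An analyst who has only observational data faces two questions: which causal graphs could have produced the data, and which causal effects the data determine. In linear models with latent confounders, conditional independences settle neither question. The covariance matrix can satisfy further polynomial equations, such as Verma constraints, and these carry information about the graph.

Zhang, Chen, and Pearl (2020) showed how a constraint-based method can use some of these equations. Their algorithm, LCDI, starts from a pattern learned by FCI (Zhang 2008) and identifies coefficients in it. It subtracts the identified effects to form auxiliary variables, and it searches for independences among those variables. Their main theorem says that the resulting pattern represents the true graph.

That theorem does not say how much is learned, and the process can stall at its first step. Consider the graph with edges

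$$a_j\to u,\quad a_j\leftrightarrow x\quad(j=1,2),\qquad u\to x,\qquad x\to y_i,\quad u\leftrightarrow y_i\quad(i=1,\dots,k).\tag{1}$$

Its only conditional independence is the marginal independence of $a_1$ and $a_2$. LCDI keeps every other pair adjacent and identifies no coefficient. Yet the covariance matrix determines the whole skeleton and all $k$ coefficients of $x\to y_i$.

In principle, all equality constraints can be used by trying every graph and keeping the fitting models of least dimension. For graphs with $O(n)$ edges, this means $2^{\Theta(n\log n)}$ candidates. We show that $2^{O(n)}$ operations suffice. LCDI itself already performs $2^{\Omega(n)}$ tests on (1).

Our approach adds one variable at a time and retains the entire equivalence class on the variables added so far. Two obstacles must be overcome. First, the class might be too large, since equivalent graphs can have very different skeletons. We show that each member can be described, given the class, by a constant number of bits per node and edge. Second, the coefficients needed to form auxiliary variables may be unidentifiable. We treat them as unknowns and test the resulting equations without solving for them.

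In summary, we strengthen the soundness theorem for LCDI to soundness and completeness, for discovery and identification together, over all linear semi-Markovian models (Theorems 3 and 4). We also determine the cost of complete constraint-based discovery up to the constant in the exponent (Theorem 5). Proofs are in the Appendix.

## Preliminaries

A *graph* $H$ on a set $V$ of $n$ nodes has directed and bidirected edges and no directed cycle. A pair of nodes may carry both kinds of edge, which is called a *bow*. A *sink* is a node without children. A set $S$ is *ancestral* if it contains the parents of its members. We write $H_S$ for the induced subgraph and $\Sigma_S$ for the principal submatrix.

We identify nodes with variables. The linear model of $H$ is $v=\sum_u\lambda_{uv}u+\epsilon_v$, where $\lambda_{uv}=0$ unless $u\to v$. The error covariance matrix $\Omega$ is positive definite, and $\omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. The observed covariance matrix is

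$$\Sigma=\phi_H(\Lambda,\Omega)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.$$

The direct effect of $u$ on $v$ is $\lambda_{uv}$, and the total effect is $((I-\Lambda)^{-1})_{uv}$. An *auxiliary variable* (AV) is obtained from a variable by subtracting direct effects on it (Chen, Pearl, and Bareinboim 2015).

Let $\mathcal V(H)$ be the Zariski closure of the image of $\phi_H$ in the complex symmetric matrices. It is an irreducible variety cut out by polynomials with rational coefficients. These polynomials are the equality constraints of $H$. Put

$$\delta(H)=\dim\mathcal V(H)-n,$$

which is at most the number of edges. The *algebraic equivalence class* of $G$ is $[G]=\{H:\mathcal V(H)=\mathcal V(G)\}$ (van Ommen and Mooij 2017).

**Definition 1.** $\Sigma$ is *generic for $H$* if the polynomials with rational coefficients that vanish at $\Sigma$ are exactly those that vanish on $\mathcal V(H)$.

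This extends faithfulness to all equality constraints. It holds whenever the parameters are algebraically independent over $\mathbb Q$, and hence for almost all parameters.

As in LCDI, the input is the population covariance matrix. Running times count arithmetic operations and comparisons at unit cost.

**Definition 2.** An algorithm is *constraint-based* if it obtains information about $\Sigma$ only by asking whether polynomials with rational coefficients vanish at $\Sigma$. Its *test cost* is the sum of the degrees of those polynomials.

Tests of partial covariances, tetrads, and independences between AVs all take this form once denominators are cleared.

## Patterns and Explanations

We use the patterns of Zhang, Chen, and Pearl (2020). A pattern states which edges are permitted between each pair of nodes.

| Pattern edge | Permitted edges |
|---|---|
| none | none |
| $a\to b$ | $a\to b$ |
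| $a\leftrightarrow b$ | $a\leftrightarrow b$ |
| $a\circ\!\!\to b$ | $a\to b$ and $a\leftrightarrow b$ |
| $a\circ\!\!-\!\!\circ b$ | all |

A pattern *represents* $H$ if it permits every edge of $H$. The permitted sets are closed under intersection, so every collection of graphs has a unique *tightest* pattern that represents all its members.

To define completeness, we must say which models remain possible once $\Sigma$ is known.

**Definition 3.** An *explanation* of $\Sigma$ is a graph $H$ with real parameters $(\Lambda,\Omega)$ such that $\Omega$ is positive definite, $\phi_H(\Lambda,\Omega)=\Sigma$, and $\Sigma$ is generic for $H$. The *value set* of an effect is the set of its values over all explanations.

Every explanation could be the true model. An effect is therefore determined by $\Sigma$ exactly when its value set is a single point.

If $\Sigma$ is generic for $G$, then it is generic for $H$ exactly when $H\in[G]$. Some members of $[G]$ may still fail to explain $\Sigma$, because a graph can also impose inequalities (van Ommen and Mooij 2017). Our algorithm accounts for these as well.

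## Edge Restrictions Based on Equality Constraints

Markov equivalent DAGs share a skeleton, so a Markov equivalence class of DAGs has at most $2^m$ members. This argument fails badly in the presence of bows.

**Example 1.** Take $r$ disjoint paths of $r$ nodes each. Choose a root on each path, and direct the path away from it. Join each root by bidirected edges to all other nodes of its path and to all other roots. The result has $n=r^2$ nodes and fewer than $3n$ edges.

Suppose that $c$ is a root and that $c\to c'$ has coefficient $\lambda\ne0$. We can make $c'$ the root by giving it the error $\lambda\epsilon_c+\epsilon_{c'}$ and writing $c=c'/\lambda-\epsilon_{c'}/\lambda$. The new error of $c$ is correlated only with that of the new root. The new root's error is uncorrelated with the non-root errors of other paths. This move is reversible, so all choices of roots give algebraically equivalent graphs. Hence *every* pair of nodes is adjacent in some member of the class.

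We show that the edges become tightly restricted once a causal order is fixed. For $S\subseteq V$, let $\mathcal V_S$ be the closure of the projection of $\mathcal V(G)$ onto the $S\times S$ block. Put $\delta_S=\dim\mathcal V_S-|S|$. Both depend only on $[G]$ and $S$.

**Definition 4.** For distinct $u,v\in S$, the node $u$ is a *candidate parent* of $v$ in $S$ if, for every $t$, replacing $v$ by $v-tu$ maps $\mathcal V_S$ into itself. We write $P(S,v)$ for the set of candidate parents.

Thus $u$ is a candidate parent when forming an AV with an arbitrary coefficient preserves every constraint on $S$.

**Lemma 1.** *Let $H\in[G]$, let $S$ be ancestral in $H$, and let $v$ be a sink of $H_S$. Then $P(S,v)$ contains all parents of $v$ in $H$, and*
$$|P(S,v)|\le\delta_S-\delta_{S\setminus v}.$$

**Lemma 2.** *For each order $\pi$ of $V$ there is a set $K_\pi$ of $\delta(G)$ pairs of nodes with the following property. If $H\in[G]$ has $\pi$ as a topological order, then all bidirected edges of $H$ lie in $K_\pi$.*

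Summing Lemma 1 over the initial segments of an order gives the following.

**Corollary 1.** *Taken together, the members of $[G]$ with a given topological order use at most $\delta(G)$ directed edges and at most $\delta(G)$ bidirected edges.*

This bounds $|[G]|$ by $n!\,4^{\delta(G)}$. The factor $n!$ can be removed. When a sink is deleted, only its parents can become new sinks, so the order can be recorded along with the parent sets.

**Theorem 1 (Class size).** *Every graph $G$ with $n$ nodes and $m$ edges satisfies*
$$|[G]|\le 2^n6^{\delta(G)}\le2^n6^m.$$

Exponential growth in $m$ is unavoidable. A graph consisting of $m$ disjoint edges has $5^m$ equivalent graphs.

## Testing Constraints without Identification

Given a graph $H$, form the AVs $v^*=v-\sum_{u\to v}\lambda_{uv}u$ with unknown coefficients. A positive definite $\Sigma$ is generated by $H$ exactly when the equations

$$f_{uv}(\Lambda):=\operatorname{Cov}(u^*,v^*)=\big((I-\Lambda)^T\Sigma(I-\Lambda)\big)_{uv}=0\tag{2}$$

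have a real solution. There is one equation for each pair of distinct nodes not joined by a bidirected edge. Each equation has degree at most two.

The solutions of (2) may be irrational in $\Sigma$, or they may form a continuum. The following test covers these cases.

**Theorem 2 (Model test).** *For a graph $H$ on $n$ nodes, $\delta(H)$ can be computed in $n^{O(1)}$ operations. There is a deterministic constraint-based procedure $\mathrm{Test}(H,\Sigma)$ such that:*

*(i) if it accepts, then $\Sigma\in\mathcal V(H)$;*

*(ii) if $\Sigma$ is generic for $H$, then it accepts;*

*(iii) its number of operations and its test cost are both $2^{O(\delta(H))}n^{O(1)}$.*

## Algorithm for Complete Discovery and Identification

The algorithm keeps a list $L_S$ of graphs for each set $S$ of variables. It raises a dimension budget $t$ until some graph on all the variables fits.

A margin $\Sigma_S$ need not be generic for any graph, and Theorem 1 then says nothing about the length of $L_S$. Such margins are never needed, so the algorithm discards any list that exceeds the bound.

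**Complete Discovery and Identification (CDI)**

**Input:** a covariance matrix $\Sigma$.

**Output:** a class of graphs, a pattern, and a value set for each effect.

**Step 0:** Split $V$ into the connected components of the graph $\{uv:\sigma_{uv}\ne0\}$. Run Steps 1–3 on each component $C$.

**Step 1:** For $t=0,1,2,\dots$, do the following, stopping after the first round in which $L_C\neq\varnothing$. Let $L_\varnothing$ consist of the graph with no nodes. Process the nonempty sets $S\subseteq C$ in order of size.

- *Substep 0:* For each $v\in S$ and each graph in $L_{S\setminus v}$, add $v$ as a sink in all possible ways. Remove duplicates.
- *Substep 1:* Discard the graphs with $\delta(H)>t$. Of the rest, keep those accepted by $\mathrm{Test}(H,\Sigma_S)$.
- *Substep 2:* Let $L_S$ consist of the surviving graphs of least dimension. If $|L_S|>2^{|S|}6^t$, set $L_S=\varnothing$.

**Step 2:** For each $H\in L_C$ and each effect, compute the set of values that the effect takes on the real solutions of (2).

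**Step 3:** Take the tightest pattern representing the graphs in $L_C$ for which (2) has a real solution. For each effect, take the union of the sets from Step 2.

The results for different components are combined by disjoint union of graphs. Effects between components are zero. Our main theorem follows.

**Theorem 3 (Soundness and completeness).** *Let $G$ be any graph with $n$ nodes and $m$ edges. Let $\Sigma$ be generated by $G$ and generic for $G$. Given only $\Sigma$, CDI computes:*

*(i) the class $[G]$;*

*(ii) the set of graphs that explain $\Sigma$, which contains $G$, and the tightest pattern representing this set;*

*(iii) the value set of every direct and total effect, as a finite union of points and intervals whose endpoints are specified as roots of univariate polynomials.*

*CDI is deterministic and uses $O(n^2)+2^{O(m)}$ operations. Steps 0 and 1, which produce (i), are constraint-based and have test cost $O(n^2)+2^{O(m)}$.*

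The algorithm also has a consistent finite-sample version.

**Corollary 2.** *Fix $\Sigma$ as in Theorem 3. Run CDI on the sample covariance of $N$ independent, identically distributed observations with finite fourth moments. Treat a tested data-dependent quantity as zero when its absolute value is at most $N^{-1/4}$. Then outputs (i) and (ii) are correct with probability tending to one.*

## Comparison and Optimality Results

We first compare the output of CDI with that of other methods. Consider any procedure that maps $\Sigma$ to a pattern and to values for some effects. Call it *sound* if, for every graph and almost all of its parameters, the pattern represents the graph and the reported values are true. We place no limit on its running time.

**Theorem 4.** *Fix a sound procedure and a graph $G$. For almost all parameters of $G$, every edge permitted by the pattern of CDI is permitted by the procedure's pattern. Moreover, every effect value reported by the procedure is the only element of the value set computed by CDI.*

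The gain over LCDI can be large.

**Proposition 1.** *Let $\Sigma$ be generated by the graph (1), which has $n=k+4$ nodes, and be generic for it. LCDI returns $\binom n2-1$ adjacencies and identifies no coefficient. CDI returns exactly the $2n-3$ true adjacencies and identifies all $k$ coefficients of $x\to y_i$.*

We next turn to cost. The second part of the following theorem uses the $\tau$-conjecture of Shub and Smale (1995). It asserts that a nonzero polynomial in $\mathbb Z[x]$, computed from $1$ and $x$ by $T$ additions, subtractions, and multiplications, has at most $(1+T)^c$ integer roots, where $c$ is an absolute constant.

**Theorem 5 (Lower bound).** *For all $r\ge1$ and $d\ge2$ there is a family of graphs on $4rd+4$ nodes, each with $m=\Theta(rd^2)$ edges and at most $3d+4$ neighbors per node. The graphs share a topological order. In each of them, all coefficients are identifiable by instruments and AVs.*

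*Suppose that, on generic input from any $G$ in the family, an algorithm returns a pattern that represents $G$ and has no adjacency absent from all members of $[G]$.*

*(i) If the algorithm is constraint-based, its worst-case test cost is at least $2^{rd^2}$. If it is randomized and succeeds with probability at least $2/3$, its worst-case expected test cost is at least $2^{rd^2}/3$.*

*(ii) Suppose it is deterministic and uses only arithmetic operations, the constants $0$ and $1$, and zero tests. If the $\tau$-conjecture holds, it performs $2^{\Omega(m)}$ operations in the worst case, whatever the degrees of its tests.*

Part (i) is unconditional. With Theorem 3, it shows that the test cost of complete discovery from equality constraints is $2^{\Theta(m)}$, from bounded degree ($d=2$) to dense graphs ($r=1$). The lower bound does not cover algorithms that also compare magnitudes.

## Related Work

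Zhang, Chen, and Pearl (2020) posed the combined problem studied here and introduced the use of AVs in discovery. They proved that LCDI is sound and recovers every arrowhead found by FCI. Theorems 3 and 4 strengthen those two guarantees. Our genericity assumption covers all equality constraints, whereas their faithfulness assumption concerns the independences that LCDI tests.

Zhang (2008) proved that FCI is complete for Markov equivalence classes of maximal ancestral graphs. Jaber, Zhang, and Bareinboim (2018) studied identification from such classes. These results are nonparametric, and the classes reflect conditional independences only.

Van Ommen and Mooij (2017) introduced algebraic equivalence and determined the classes on four nodes. They observed that a class can contain different skeletons. They also suggested checking inequalities after the class has been selected, as we do in Step 2. Van Ommen (2024) gave an efficient randomized test for the equivalence of two given bow-free graphs. We know of no earlier single-exponential bound on class size for graphs with bows.

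Asiaee et al. (2026) is the closest recent work. For generic parameters of a bow-free or finite-to-one graph $G$, they show that every sparsest representation of $\Sigma$ has its graph in $[G]$. Our Substep 2 uses the same containment-and-dimension argument, which they attribute to Dong et al. Their statistical guarantees concern global minimizers of a penalized likelihood, and their algorithm is guaranteed to reach a sparsest representation only from a nearby start. CDI covers all graphs, returns the whole class, and has a global running-time bound.

Nowzohour et al. (2017), Bhattacharya et al. (2021), and Khorasani et al. (2026) learn linear models with confounding by greedy or continuous optimization. Dörfler et al. (2024) decide identifiability in a given graph using the theory of the reals. Step 2 applies the same kind of tool to each member of the learned class.

Several of our techniques are borrowed. Dynamic programming over subsets by removing a sink is standard for DAGs (Silander and Myllymäki 2006). The Jacobian in the proof of Theorem 2 appears in Foygel, Draisma, and Drton (2012). The deformation in that proof is a version of the generalized characteristic polynomial of Canny (1990). The proof of Proposition 1 examines constraints near the identity matrix, an idea from van Ommen and Drton (2022).

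## Conclusion

We gave a sound and complete algorithm for discovery and identification in linear semi-Markovian models. Its single-exponential running time rests on the fact that the dimension of a model limits the parents and confounders of all equivalent graphs. Among constraint-based methods, its test cost is optimal up to the constant in the exponent. We have not optimized that constant or implemented the algorithm. It remains open whether comparisons of magnitudes allow subexponential discovery.

## Appendix

### Supplemental Facts

We use the following standard facts. When discussing varieties we allow complex parameters, which does not change $\mathcal V(H)$.

**(F1)** If $\Sigma$ is generic for $H$ and $\Sigma\in\mathcal V(H')$, then $\mathcal V(H)\subseteq\mathcal V(H')$, because $\mathcal V(H')$ is cut out by rational polynomials. By irreducibility, $\delta(H)\le\delta(H')$, with equality exactly when $H'\in[H]$.

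**(F2)** A matrix generic for $H$ lies in no proper subvariety of $\mathcal V(H)$ defined over $\mathbb Q$. It therefore lies in every dense constructible subset of $\mathcal V(H)$ defined over $\mathbb Q$.

**(F3)** If $S$ is ancestral in $H$, then $\phi_H(\Lambda,\Omega)_S=\phi_{H_S}(\Lambda_S,\Omega_S)$. Hence $\mathcal V(H_S)$ is the closure of the projection of $\mathcal V(H)$. If $\Sigma$ is generic for $H$, then $\Sigma_S$ is generic for $H_S$.

**(F4)** A *trek* is a walk without colliders. Expanding $\phi_H$ writes $\sigma_{uv}$ as a sum of monomials with positive coefficients, indexed by the treks between $u$ and $v$. Hence $\sigma_{uv}$ vanishes on $\mathcal V(H)$ exactly when there is no such trek. A trek ending at $v$ extends to a trek ending at any child of $v$.

### Proof of the Class Size Bound

*Proof of Lemma 1.* Both $S$ and $S\setminus v$ are ancestral. By (F3), $\mathcal V_S=\mathcal V(H_S)$ and $\mathcal V_{S\setminus v}=\mathcal V(H_{S\setminus v})$.

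Suppose $u\to v$. Since $v$ is a sink of $H_S$, replacing $v$ by $v-tu$ has the same effect as replacing $\lambda_{uv}$ by $\lambda_{uv}-t$. It preserves the image of $\phi_{H_S}$, and hence its closure. So $u\in P(S,v)$.

The projection $\mathcal V_S\to\mathcal V_{S\setminus v}$ is a dominant map of irreducible varieties. Over a dense open set, its fibers are nonempty and have dimension $\delta_S-\delta_{S\setminus v}+1$. Choose $\Sigma$ in such a fiber with $\Sigma_{S\setminus v}$ invertible. This is possible because $I\in\mathcal V_{S\setminus v}$.

Let $t$ be a vector supported on $P(S,v)$, and replace $v$ by $v-\sum_ut_uu$. By Definition 4, the resulting matrix is in $\mathcal V_S$. Its block $\Sigma_{S\setminus v}$ is unchanged, and its column $\Sigma_{S\setminus v,v}$ has changed by $-\Sigma_{S\setminus v}t$.

We may then add any number to $\sigma_{vv}$. This also preserves $\mathcal V_S$, since on the image of $\phi_{H_S}$ it amounts to changing $\omega_{vv}$.

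We have constructed an injective polynomial map from $\mathbb C^{|P(S,v)|+1}$ into the fiber. The inequality follows. ∎

*Proof of Lemma 2.* Number the nodes according to $\pi$. Order the pairs $(u,v)$ with $u\le v$ first by $v$ and then by $u$. Regard the $\sigma_{uv}$ as elements of the function field of $\mathcal V(G)$. Call a pair *new* if $\sigma_{uv}$ is transcendental over the field generated by the earlier coordinates. The new pairs give a transcendence basis, so there are $n+\delta(G)$ of them.

Let $H\in[G]$ have topological order $\pi$. (If there is no such $H$, any choice of $K_\pi$ works.) The map $\phi_H$ embeds the function field into the field of rational functions in the parameters of $H$. With $B=(I-\Lambda)^{-1}$,
$$\sigma_{ij}=\sum_{a\le i,\ b\le j}B_{ai}\,\omega_{ab}\,B_{bj},\qquad B_{ii}=1 .$$

Suppose that $u=v$, or that $u<v$ and $u\leftrightarrow v$ is in $H$. For $i\le j$, the parameter $\omega_{uv}$ can occur in $\sigma_{ij}$ only if $j\ge v$ and $i\ge u$. It therefore occurs in no coordinate earlier than $\sigma_{uv}$. It occurs linearly in $\sigma_{uv}$, with coefficient one. Hence $(u,v)$ is new.

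Thus all $n$ diagonal pairs are new. Let $K_\pi$ consist of the remaining $\delta(G)$ new pairs. This set does not depend on $H$, and it contains all bidirected edges of $H$. ∎

*Proof of Theorem 1.* Fix a labeling of the nodes and write $\delta=\delta(G)$. We encode each $H\in[G]$ in three parts.

The first part is the set of sinks of $H$. It has at most $2^n$ possible values.

For the second part, start from $S=V$ and repeatedly delete the sink $v$ of $H_S$ with the smallest label. The set $S$ remains ancestral. At each deletion, go through the nodes $u\in P(S,v)$ in label order and record one of three symbols:

1. $u$ is not a parent of $v$;
2. $u$ is a parent of $v$ and is a sink of $H_{S\setminus v}$;
3. $u$ is a parent of $v$ and is not a sink of $H_{S\setminus v}$.

By Lemma 1, the number of symbols is at most the telescoping sum $\sum(\delta_S-\delta_{S\setminus v})=\delta$. Pad the string to length $\delta$. It has at most $3^\delta$ possible values.

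These two parts determine the directed edges of $H$ and the deletion order. To see this, suppose that a decoder who knows $[G]$ has found $S$ and the sinks of $H_S$. It then knows $v$ and $P(S,v)$, so it knows how many symbols to read. By Lemma 1, they give all parents of $v$. The sinks of $H_{S\setminus v}$ are the previous sinks other than $v$, together with the nodes marked by the second symbol. The decoder can therefore continue.

The reverse of the deletion order is a topological order $\pi$ of $H$. The third part is the set of bidirected edges, given as a subset of $K_\pi$. By Lemma 2, it has at most $2^\delta$ possible values.

The encoding is injective, so $|[G]|\le2^n3^\delta2^\delta$. ∎

### Proof of the Model Test

*Proof of Theorem 2.* Write $A=I-\Lambda$, and let $b$ be the number of bidirected edges of $H$.

**Dimension.** Differentiating $A^T\Sigma A=\Omega$ gives
$$A^T(d\Sigma)A=d\Omega+(d\Lambda)^T\Sigma A+A^T\Sigma\,d\Lambda .$$
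The term $d\Omega$ spans the $n+b$ diagonal and bidirected entries. On the remaining entries, the right side equals $-J\,d\lambda$. Here $J$ is the Jacobian of (2) with respect to the edge coefficients, evaluated at $\Sigma=\phi_H(\Lambda,\Omega)$. Thus
$$\operatorname{rank}d\phi_H=n+b+\operatorname{rank}J .$$
It follows that $\delta(H)=b+k$, where $k$ is the generic rank of $J$.

Each nonzero entry of $J$ is the negative of an entry of $\Omega A^{-1}$. It is an integer polynomial in the parameters, of degree at most $n$, whose coefficients have absolute sum at most $2^n$. A minor of $J$ has size at most $n^2$. It therefore has degree at most $n^3$ and absolute coefficient sum at most $(n^22^n)^{n^2}\le2^{3n^3}$.

Put $z=2^{4n^3}$. Let $\theta^*$ be the parameter vector whose $j$th coordinate is $z^{(n^3+1)^j}$. This substitution sends distinct monomials of a minor to distinct powers of $z$, and all coefficients are smaller than $z$ in absolute value. So no nonzero minor vanishes at $\theta^*$.

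Repeated squaring and Gaussian elimination now find $k$, and a nonsingular $k\times k$ submatrix of $J(\theta^*)$, in $n^{O(1)}$ operations. (The large integers serve only to avoid a random choice of $\theta^*$.)

**A square system.** Let $x=(x_1,\dots,x_k)$ be the coefficients that index the chosen columns. Fix all other edge coefficients at their values in $\theta^*$. Let $g_1(x),\dots,g_k(x)$ be the polynomials of (2) that index the chosen rows.

Let $\widetilde\Omega(x)$ be $A^T\Sigma A$ with all entries forbidden by $H$ set to zero. Define
$$E(x)=\Sigma-\phi_H\big(\Lambda(x),\widetilde\Omega(x)\big).$$
Its entries $E_0,\dots,E_{n^2-1}$ are polynomials of degree at most $2n$ in $x$. They are computed by a division-free program of size $n^{O(1)}$, using $A^{-1}=\sum_{j<n}\Lambda^j$.

We claim that if $\Sigma$ is generic for $H$, then there is $x^0\in\mathbb C^k$ with
$$g(x^0)=0,\qquad \det\frac{\partial g}{\partial x}(x^0)\ne0,\qquad E(x^0)=0.\tag{3}$$
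Consider the parameters $(x,\Omega)$ at which the chosen minor of $J$ is nonzero. They form a nonempty open set defined over $\mathbb Q$. On this set, the differential of the restricted map $\phi_H$ has rank $n+b+k=\dim\mathcal V(H)$. Its image is therefore dense in $\mathcal V(H)$, and it contains $\Sigma$ by (F2). Any preimage of $\Sigma$ gives (3).

**The test.** Introduce an indeterminate $\eta$ and the system
$$x_i^3=\eta\,g_i(x),\qquad i=1,\dots,k.\tag{4}$$
The $g_i$ have degree at most two, and the leading monomials $x_i^3$ are pairwise coprime. So (4) is a Gröbner basis for any degree order. The quotient algebra has dimension $D=3^k$, with basis $\{x^\alpha:\alpha\in\{0,1,2\}^k\}$. When $k=0$, it is the ground field.

For $y=1,\dots,Dn^2$, put $E^{(y)}=\sum_jy^jE_j$. Let $\chi_y(T,\eta)$ be the characteristic polynomial of multiplication by $E^{(y)}$ in the quotient algebra. Let $h_y(T)$ be the coefficient of the highest power of $\eta$ that occurs in $\chi_y$. The test accepts if $h_y(0)=0$ for every $y$.

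**Correctness.** Work over the algebraically closed field of Puiseux series in $1/\eta$, and take limits as $\eta\to\infty$. By Stickelberger's theorem (Cox, Little, and O'Shea 2005, Chapter 4),
$$\chi_y=\prod_\xi\big(T-E^{(y)}(\xi)\big),$$
where $\xi$ runs over the $D$ solutions of (4), counted with multiplicity.

The leading coefficient in $\eta$ of a product is the product of the leading coefficients. If $E^{(y)}(\xi)$ is unbounded, its factor contributes a nonzero constant. Otherwise it contributes $T-\lim E^{(y)}(\xi)$. Hence $h_y(0)=0$ exactly when $E^{(y)}(\xi)\to0$ for some solution $\xi$.

Suppose that the test accepts. By the pigeonhole principle, a single $\xi$ satisfies $E^{(y)}(\xi)\to0$ for $n^2$ different values of $y$. Inverting a Vandermonde matrix gives $E(\xi)\to0$. The matrix $\Sigma-E(\xi)$ is a value of $\phi_H$, so it satisfies every equation of $\mathcal V(H)$. So does its limit $\Sigma$. This proves (i).

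Suppose that $\Sigma$ is generic for $H$. Rewrite (4) as $g_i(x)=\eta^{-1}x_i^3$. By (3) and the implicit function theorem, it has a power series solution $\xi\to x^0$. Then $E(\xi)\to E(x^0)=0$, and the test accepts. This proves (ii).

**Cost.** There are $\binom{3k+1}{k}=2^{O(k)}$ monomials of degree at most $2k+1$. Tabulate their normal forms modulo (4) in order of degree. Each reduction lowers the degree in $x$. We thus obtain the matrices of multiplication by $x_1,\dots,x_k$, whose entries have degree at most $2k+1$ in $\eta$ and in $\Sigma$.

Substitute these commuting matrices into the program for $E^{(y)}$. Then compute $\chi_y$ by the division-free polynomial-time algorithm of Berkowitz (1984). All matrix sizes, and all degrees in $\eta$ and $\Sigma$, are $2^{O(k)}n^{O(1)}$.

The only tests involving $\Sigma$ ask which coefficients of the $\chi_y$ vanish. Since $k\le\delta(H)$, part (iii) follows. ∎

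### Proof of Correctness of CDI

**Lemma 3.** *Suppose that $\Sigma_S$ is generic for a graph $H$ on $S$ with $\delta(H)\le t$. Then $L_S=[H]$ in round $t$ of Step 1.*

*Proof.* We use induction on $|S|$. The empty set is immediate.

Let $H'\in[H]$, and let $v$ be a sink of $H'$. The matrix $\Sigma_S$ is generic for $H'$, so $\Sigma_{S\setminus v}$ is generic for $H'_{S\setminus v}$ by (F3). Lemma 1 gives $\delta(H'_{S\setminus v})\le\delta(H')\le t$. By induction, $H'_{S\setminus v}\in L_{S\setminus v}$. Hence $H'$ is generated in Substep 0. It survives Substep 1 by Theorem 2(ii).

Conversely, any survivor $H''$ has $\Sigma_S\in\mathcal V(H'')$ by Theorem 2(i). By (F1), $\delta(H'')\ge\delta(H)$, with equality exactly when $H''\in[H]$.

The survivors of least dimension are therefore exactly $[H]$. By Theorem 1, this list is not discarded. ∎

*Proof of Theorem 3.* By (F4), the components found in Step 0 are the connected components of every member of $[G]$. The variety of a disjoint union is the product of the varieties of its parts. Classes and explanations therefore factor over components. There are at most $m$ components with more than one node. So it suffices to treat a connected $G$, for which $n\le m+1$.

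**The class.** If $t<\delta(G)$, then $L_V$ is empty by Theorem 2(i) and (F1). If $t=\delta(G)$, then $L_V=[G]$ by Lemma 3. This proves (i).

There are at most $m+1$ rounds, each with $2^n$ subsets. Every stored list has at most $2^n6^m$ members, and a sink can be attached in at most $4^n$ ways. So each subset has at most $n\,8^n6^m$ candidates. Test is called only on candidates with $\delta(H)\le m$. By Theorem 2, the number of operations and the test cost of Step 1 are $2^{O(m)}$. Step 0 adds $O(n^2)$ to each.

**Explanations and effects.** Since $\Sigma$ is positive definite, so is $(I-\Lambda)^T\Sigma(I-\Lambda)$ for every real $\Lambda$ supported on a graph. Explanations therefore correspond exactly to the graphs $H\in[G]$ together with real solutions of (2). By Corollary 1, each such system has at most $m$ unknowns.

For the direct effect of $u$ on $v$, add the equation $y=\lambda_{uv}$, reading $\lambda_{uv}=0$ if the edge is absent. For the total effect, add $n$ unknowns $w$ and the equations $(I-\Lambda)^Tw=e_u$ and $y=w_v$.

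In both cases all equations have degree at most two. Summing their squares gives one polynomial $Q(x,y)$ of degree at most four, where $x$ collects at most $m+n$ unknowns. The values of the effect in $H$ form the set
$$\{y\in\mathbb R:\exists x\ \ Q(x,y)=0\}.$$

We use the following case of real quantifier elimination (Renegar 1992). For one polynomial of bounded degree, with $k$ existentially quantified variables and one free variable, an equivalent quantifier-free formula can be computed in $2^{O(k)}$ arithmetic operations and comparisons.

Over all $H\in[G]$, this yields $2^{O(m)}$ univariate polynomials of degree $2^{O(m)}$. Their real roots can be ordered, and their signs determined at and between those roots, in polynomially many operations in their number and degrees (Basu, Pollack, and Roy 2006, Chapter 10). This gives (iii). A graph explains $\Sigma$ exactly when its sets of values are nonempty, which gives (ii). ∎

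*Proof of Corollary 2.* On input $\Sigma$, CDI branches on the signs of finitely many rational functions that are defined at $\Sigma$. At the sample covariance, each differs from its population value by $O_P(N^{-1/2})$. With probability tending to one, thresholding at $N^{-1/4}$ recovers all these signs, including the zeros. The algorithm then follows the same path. ∎

### Proofs of the Comparison Results

*Proof of Theorem 4.* Let $Y$ be the manifold of real nonsingular points of $\mathcal V(G)$. For $H\in[G]$, let $U_H$ be the open set of real parameters, with $\Omega$ positive definite, that map into $Y$ and at which $d\phi_H$ has rank $\dim\mathcal V(G)$. Almost all parameters of $H$ lie in $U_H$.

The singular points of $\mathcal V(G)$ and the images of the points of lower rank lie in a proper subvariety defined over $\mathbb Q$. By (F2), the whole real fiber of $\phi_H$ over a generic $\Sigma$ lies in $U_H$.

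The map $\phi_H:U_H\to Y$ is a submersion, so it is a coordinate projection in each of countably many charts. The procedure fails only on a null subset of $U_H$. By Fubini's theorem, for almost every $\Sigma\in Y$, the parameters at which it succeeds are dense in the fiber over $\Sigma$.

The class $[G]$ is finite, and the preimage in $U_G$ of a null subset of $Y$ is null. Thus, for almost all parameters of $G$, the matrix $\Sigma$ is generic and this density property holds for all $H\in[G]$.

The output of the procedure depends only on $\Sigma$. Its pattern must therefore represent every $H\in[G]$ with a nonempty fiber. Effects are continuous in the parameters, so each reported value holds on every such fiber. Theorem 3 now gives both claims. ∎

*Proof of Proposition 1.* We first find the conditional independences of (1).

If the conditioning set contains $u$ or a descendant of $u$, then the paths $a_1\to u\leftarrow a_2$, $a_j\to u\leftrightarrow y_i$, and $y_i\leftrightarrow u\leftrightarrow y_{i'}$ are open. Otherwise the paths $a_j\to u\to x\to y_i$ and $y_i\leftarrow x\to y_{i'}$ are open. The only separation is therefore that of $a_1$ from $a_2$ by the empty set.

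**LCDI.** The initial pattern has $a_j\circ\!\!\to w$ for every $w\notin\{a_1,a_2\}$, and circles on all other edges. Every further orientation rule needs a directed edge, another nonadjacent pair, or a non-collider between $a_1$ and $a_2$. None applies.

Each possible head of a directed edge is joined to every other node by an edge that may be bidirected. So no instrument is determinately separated from it. No coefficient is identified, no AV is formed, and LCDI stops.

**CDI.** In (1), regress $u$ on $a_1,a_2$ and call the residual $u^*$. Define
$$x^*=x-\frac{\operatorname{Cov}(u^*,x)}{\operatorname{Cov}(u^*,u)}\,u,\qquad y_i^*=y_i-\frac{\operatorname{Cov}(x^*,y_i)}{\operatorname{Cov}(x^*,x)}\,x .$$
These AVs equal the error terms. Hence $\operatorname{Cov}(a_j,y_i^*)=0$, and $\operatorname{Cov}(y_i^*,y_{i'}^*)=0$ for $i\ne i'$. Clearing denominators gives polynomials that vanish on $\mathcal V(G)$.

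Take one of the pairs $\{a_j,y_i\}$ or $\{y_i,y_{i'}\}$. Consider the matrix that differs from $I$ only by a covariance of $1/2$ on that pair. There, all denominators equal one and the constraint for the pair has value $1/2$. This matrix is therefore outside $\mathcal V(G)$. But every graph in which the pair is adjacent generates it. So the pair is nonadjacent throughout $[G]$. The same holds for $\{a_1,a_2\}$ by (F4). This proves the claim about adjacencies.

In any explanation, $a_1$ has no parent. A parent would be $u$ or $x$, which has a trek to $a_2$, and (F4) would contradict $\sigma_{a_1a_2}=0$. Likewise $a_2$ has no parent. Each $a_j$ thus equals its own error, which is uncorrelated with the error of $y_i$. The parents of $y_i$ lie in $\{u,x\}$, so
$$\sigma_{a_jy_i}=\lambda_{uy_i}\sigma_{a_ju}+\lambda_{xy_i}\sigma_{a_jx},\qquad j=1,2.$$
In terms of the true model, the determinant of this system is $\sigma_{a_1u}\omega_{a_2x}-\sigma_{a_2u}\omega_{a_1x}$. It is not identically zero, so it is nonzero at $\Sigma$. Hence $\lambda_{xy_i}$ has the same value in all explanations. ∎

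### Proof of the Lower Bound

**The family.** Put $\ell=rd+1$. We first define a graph $G_0$ with bidirected edges only.

- Take a path $c_0,c_1,\dots,c_\ell$. Attach a leaf $o_0$ to $c_0$ and a leaf $o_1$ to $c_1$.
- For $1\le i<\ell$, add a node $q_i$ adjacent to $c_{i-1}$, $c_i$, and $c_{i+1}$.
- Divide $c_1,\dots,c_{\ell-1}$ into $r$ blocks of $d$ consecutive nodes, and make each block a clique.
- Give each block $d$ pairs $(p,z_p)$ of new nodes. Join $p$ and $z_p$ to each other and to every node of the block.

Let $\mathcal I$ be the set of pairs $(p,i)$ with $c_i$ in the block of $p$. Then $|\mathcal I|=rd^2$. For each $s\subseteq\mathcal I$, obtain $G_s$ from $G_0$ as follows.

- Delete $c_{i-1}\leftrightarrow c_i$ for $1\le i\le\ell$.
- Add $q_i\to c_i$ for $1\le i<\ell$.
- For each $(p,i)\in s$, delete $z_p\leftrightarrow c_i$ and add $p\to c_i$.

The family consists of $G_0$ and the $2^{rd^2}$ graphs $G_s$. The counts of nodes, edges, and neighbors are as stated in Theorem 5. Any order with the $c_i$ last is topological for all of these graphs.

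Let $N[v]$ be the closed neighborhood of $v$ in $G_0$. The variety $\mathcal L=\mathcal V(G_0)$ is the linear space of symmetric matrices with $\sigma_{uv}=0$ whenever $u\notin N[v]$. Let $\mathcal L^\circ$ be its open subset on which all $\sigma_{z_pp}$, $\sigma_{c_{i-1}q_i}$, and $\sigma_{q_ic_{i+1}}$ are nonzero.

**Lemma 4.** *There are pairwise distinct rational functions $\rho_s$ of the coordinates of $\mathcal L$ other than $\sigma_{c_0c_1}$, defined on $\mathcal L^\circ$, such that $\mathcal V(G_s)$ is the closure of*
$$\{\Sigma\in\mathcal L^\circ:\sigma_{c_0c_1}=\rho_s\}.$$
*All coefficients of $G_s$ are identifiable by instruments and AVs.*

*Proof.* Every directed edge $u\to v$ of $G_s$ satisfies $N[u]\subseteq N[v]$. Adding a multiple of $u$ to $v$ therefore preserves $\mathcal L$. Congruence by $I-\Lambda$, or by its inverse, is a composition of such operations. It follows that $\mathcal V(G_s)\subseteq\mathcal L$. It also follows that, for $\Sigma\in\mathcal L$, equation (2) holds automatically for the pairs that are nonadjacent in $G_0$. Only the deleted edges remain to be checked.

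Let $\Sigma\in\mathcal L^\circ$. The equation for a deleted edge $z_p\leftrightarrow c_i$ says that the coefficient of $p\to c_i$ is
$$\lambda_{pi}=\sigma_{z_pc_i}/\sigma_{z_pp}.$$

Put $\tilde c_i=c_i-\sum_{p:(p,i)\in s}\lambda_{pi}\,p$, and let $\mu_i$ be the coefficient of $q_i\to c_i$. The equations for the deleted path edges are
$$\operatorname{Cov}(\tilde c_{i-1},\tilde c_i)-\mu_i\sigma_{c_{i-1}q_i}-\mu_{i-1}\sigma_{q_{i-1}c_i}=0,\qquad1\le i\le\ell,\tag{5}$$
where the terms with $\mu_0$ and $\mu_\ell$ are omitted. The first $\ell-1$ equations determine $\mu_1,\dots,\mu_{\ell-1}$ in turn. In each, the AV of $c_{i-1}$ serves as an instrument for $q_i\to c_i$.

Set $w_1=1$ and $w_{i+1}=-w_i\sigma_{c_{i-1}q_i}/\sigma_{q_ic_{i+1}}$. In the sum of the equations (5) with weights $w_i$, all the $\mu_i$ cancel. Since $w_\ell\neq0$, the system is solvable exactly when
$$R_s:=\sum_{i=1}^{\ell}w_i\operatorname{Cov}(\tilde c_{i-1},\tilde c_i)=0 .$$

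The coordinate $\sigma_{c_0c_1}$ occurs in $R_s$ once, with coefficient one. Put $\rho_s=\sigma_{c_0c_1}-R_s$. The image of $\phi_{G_s}$ meets $\mathcal L^\circ$, as one sees by taking $\Lambda=0$. By irreducibility, its part in $\mathcal L^\circ$ is dense in $\mathcal V(G_s)$. This gives the description of $\mathcal V(G_s)$.

It remains to show that the $\rho_s$ are distinct. If $(p,i)\notin s$, then $R_s$ does not involve $\sigma_{z_pc_i}$. If $(p,i)\in s$, this coordinate enters only through $\lambda_{pi}$, and
$$\frac{\partial R_s}{\partial\lambda_{pi}}=-w_i\operatorname{Cov}(\tilde c_{i-1},p)-w_{i+1}\operatorname{Cov}(p,\tilde c_{i+1}).$$
Since $d\ge2$, one of $c_{i-1},c_{i+1}$ lies in the block of $p$. Its covariance with $p$ is a free coordinate of $\mathcal L$, and it occurs in this derivative with a nonzero coefficient. So $\rho_s$ depends on $\sigma_{z_pc_i}$ exactly when $(p,i)\in s$. ∎

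**Lemma 5.** *The nodes $c_0$ and $c_1$ are nonadjacent in every $H\in[G_s]$.*

*Proof.* The graph $G_s$ contains the treks $o_0\leftrightarrow c_0$ and $c_0\leftrightarrow q_1\to c_1$. By (F4), $H$ also has treks from $o_0$ and from $c_1$ to $c_0$.

If $c_0$ had a child $x$ in $H$, both treks would extend to $x$. Since $\mathcal V(H)\subseteq\mathcal L$, this would force $x\in N[o_0]\cap N[c_1]=\{c_0\}$, which is impossible. So $c_0$ is a sink of $H$. The same argument with $o_1$ shows that $c_1$ is a sink.

The only possible edge between them is thus $c_0\leftrightarrow c_1$. Varying its parameter would change $\sigma_{c_0c_1}$ and no other entry. On $\mathcal L^\circ$, this contradicts Lemma 4. ∎

*Proof of Theorem 5.* The algorithm must keep the adjacency between $c_0$ and $c_1$ for $G_0$. By Lemma 5, it must remove that adjacency for every $G_s$.

**(i)** Consider the run on a matrix generic for $G_0$. A tested polynomial that vanishes there vanishes on all of $\mathcal L$, and hence on each $\mathcal V(G_s)$. The run for $G_s$ can therefore differ only if some tested polynomial $F$ is nonzero on $\mathcal L$ and vanishes on $\mathcal V(G_s)$.

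View the restriction of $F$ to $\mathcal L$ as a polynomial in $\sigma_{c_0c_1}$ over the field of rational functions in the other coordinates. By Lemma 4, it has $\rho_s$ as a root. The $\rho_s$ are distinct, so one test serves at most $\deg F$ sets $s$. The test cost is therefore at least $2^{rd^2}$.

For a randomized algorithm, use the same random choices in all runs. For each $s$, the runs for $G_0$ and $G_s$ must differ with probability at least $1/3$. For fixed random choices, the number of $s$ whose run differs is at most the test cost for $G_0$. Taking expectations proves the claim.

**(ii)** Suppose that the run for $G_0$ takes $T$ operations. Represent each computed value by a numerator and a denominator. This gives a division-free program of length $O(T)$. Let $F$ be the product of all these numerators and denominators that are nonzero on $\mathcal L$, restricted to $\mathcal L$.

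If $F$ did not vanish on $\mathcal V(G_s)$, the runs for $G_0$ and $G_s$ would agree. So every $\rho_s$ is a root of $F$ in the variable $\sigma_{c_0c_1}$. The degree of $F$ is $2^{O(T)}$.

Let $M=\prod_i\sigma_{q_ic_{i+1}}\prod_p\sigma_{z_pp}^2$. By the formula for $R_s$, each $M\rho_s$ is an integer polynomial of degree $O(m)$. Multiply together $M$, a nonzero coefficient of $F$ as a polynomial in $\sigma_{c_0c_1}$, and all differences $M\rho_s-M\rho_{s'}$ with $s\ne s'$. The product is a nonzero polynomial of degree $2^{O(T+m)}$ in $O(m)$ coordinates. It is therefore nonzero at some integer point whose coordinates have $O(T+m)$ bits. That point can be computed from $1$ in $O(m(T+m))$ operations.

Substitute this point into $F$, put $\sigma_{c_0c_1}=x/M$, and again carry numerators and denominators. The final numerator is a nonzero polynomial in $\mathbb Z[x]$. It is computed in $O(m(T+m))$ operations, and it has the $2^{rd^2}$ distinct integer roots $M\rho_s$. The $\tau$-conjecture gives $T\ge2^{\Omega(m)}$. ∎
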